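# PRODUCTION PROCESSES WITH MANY LEVELS OF RISK: HOW MANY REPLACEMENT THRESHOLDS?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A firm whose demand is a geometric Brownian motion can move irreversibly, at constant costs, along a list of $n$ alternative production processes. Suppose that the list is ordered by risk: the differences of consecutive profit functions are all strictly increasing, or all strictly decreasing. We prove that the first replacement decision has at most $2^n-1$ thresholds, whatever the costs, and that this bound is sharp.

  Suppose also that the thresholds of the $n$ one-step problems are strictly ordered, and that each cost is an additive part plus a fee for the process installed. We then give a finer bound that depends only on the ranking of the fees. It is attained whenever the fees are small and unequal fees are far enough apart in ratio. It equals $1$ without fees, $2n-1$ for equal positive fees, and $2^n-1$ for strictly increasing positive fees.

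**Keywords:**

- *replacement policies; exit decision; real options; optimal stopping; number of free boundaries.*

## 1. INTRODUCTION

A firm that adjusts its production process seldom has just one alternative. In a growing market it may automate one line, several lines or the whole plant. In a declining market it may scale down in stages before it closes. Each step changes the exposure of its profit to the demand, and each step can be skipped. Real options theory is attractive to managers largely because its advice is simple: wait until the demand reaches a threshold, and then act (see Dixit and Pindyck (1994) [5]). We ask how much of this simplicity remains when there are many alternatives.

Our starting point is the work of Almeida, Nunes and Oliveira (2021) [1]. They show that one threshold determines when to replace a process by a riskier or a safer one. When the firm may also exit, its first decision still has one threshold. Their model assumes that leaving the market directly costs exactly as much as replacing the process and then leaving. We call such costs *additive*.

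Without additivity, further thresholds are known to appear. Décamps, Mariotti and Villeneuve (2006) [4] found that an investor with two alternative projects may wait in two separate intervals, which gives three thresholds. The reason is that it is never optimal to invest at the corner where the values of the projects cross. Zervos, Oliveira and Duckworth (2018) [10] found a similar waiting interval in an entry and exit model with scrapping. Disconnected regions also occur in the two-regime examples of Bayraktar and Egami (2010) [2] and in the finite horizon model with three ordered jobs of Ha and Jeon (2026) [7]. Pham, Ly Vath and Zhou (2009) [9] study switching among several regimes, with explicit solutions for three. We are not aware of a published result that determines the largest number of thresholds for $n$ alternatives.

We obtain the following results.

- For processes ordered by risk, the largest possible number of thresholds is exactly $2^n-1$.
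- If the one-step thresholds are ordered and additive costs are perturbed by installation fees, we find the largest number of thresholds for every ranking of the fees. It is attained in every such market, for every such list of profit functions, with arbitrarily small fees.
- In the extremal case with small, widely separated fees, the process chosen is not monotone in the demand. On successive replacement intervals the firm installs the processes $1,2,1,3,1,2,1,4,\dots$

Thus the single threshold of [1] extends to such lists when costs are additive, but an arbitrarily small departure from additivity can produce the worst possible number. The lower bound iterates a quantitative form of the corner argument of [4].

Section 2 presents the model, and Section 3 collects the facts we need from optimal stopping. Section 4 gives the bounds for arbitrary costs. Section 5 treats the fees and proves sharpness, and Section 6 applies the results to the exit option. All proofs are in Appendix A.

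## 2. MODEL

The demand follows
$$dX_t=\mu X_t\,dt+\sigma X_t\,dB_t,\qquad X_0=x>0,$$
where $B$ is a Brownian motion and $\sigma>0$. The interest rate is $\gamma>0$, and $\beta_1<0<\beta_2$ are the roots of $\frac{\sigma^2}{2}\beta(\beta-1)+\mu\beta=\gamma$.

The processes are numbered $0,1,\dots,n$, and the firm currently uses process $0$. Process $i$ has a continuous profit function $\Pi_i$. We assume throughout that
$$|\Pi_i(x)|\le C(x^{\theta_-}+x^{\theta_+})\quad\text{for some } C \text{ and some } \beta_1<\theta_-\le0\le\theta_+<\beta_2. \tag{2.1}$$

A firm using process $i$ may replace it by any process $j>i$ at a cost $R_{ij}\in\mathbb R$. Its value is therefore $V_n(x)=E_x\int_0^\infty e^{-\gamma t}\Pi_n(X_t)\,dt$ and, for $i<n$,
$$V_i(x)=\sup_\tau E_x\Big[\int_0^\tau e^{-\gamma t}\Pi_i(X_t)\,dt+e^{-\gamma\tau}Q_i(X_\tau)\Big],\qquad Q_i=\max_{j>i}\,(V_j-R_{ij}).$$
The supremum is over stopping times, and discounted terminal terms are zero on $\{\tau=\infty\}$. Replacing each $R_{ij}$ by the cost of the cheapest chain from $i$ to $j$ changes neither $V_i$ nor $Q_i$. We may thus assume that
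$$R_{ik}\le R_{ij}+R_{jk},\qquad i<j<k. \tag{2.2}$$

The waiting regions are $\mathcal C_i=\{V_i>Q_i\}$ for $i<n$, and $\mathcal C_n=\,]0,\infty[$. A **threshold** is a boundary point of $\mathcal C_0$ in $]0,\infty[$, and $T$ denotes the number of thresholds. The **optimal action** $\ell_0(x)$ is $0$ on $\mathcal C_0$. Elsewhere it is the largest $j$ that attains the maximum in $Q_0(x)$.

We say that the **risk increases** along the list if every difference $\Pi_j-\Pi_{j-1}$ is strictly increasing. We say that the **risk decreases** if every such difference is strictly decreasing. For linear profits $\Pi_j(x)=a_jx-b_j$, with $\mu<\gamma$, these conditions say that the slopes $a_j$ are strictly monotone.

## 3. HAMILTON–JACOBI–BELLMAN EQUATIONS

Let $\mathcal Lv=\gamma v-\mu xv'-\frac{\sigma^2}{2}x^2v''$. The HJB equations of the problem are
$$\mathcal LV_n=\Pi_n,\qquad \min\{\mathcal LV_i-\Pi_i,\;V_i-Q_i\}=0\quad(i<n).$$
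We use them through the following standard facts (see Dayanik and Karatzas (2003) [3] and Peskir and Shiryaev (2006) [8]). These apply successively to $i=n-1,\dots,0$, because for $\beta_1<\theta<\beta_2$ the process $e^{-\gamma t}X_t^\theta$ tends to zero and has an integrable supremum.

- $V_i$ is continuous and satisfies a bound of the form (2.1). It has one-sided derivatives, with $V_i'(x-)\ge V_i'(x+)$.
- On $\mathcal C_i$, the function $V_i$ is $C^2$ and $\mathcal LV_i=\Pi_i$.
- For every stopping time $\tau$, $V_i(x)\ge E_x[\int_0^\tau e^{-\gamma t}\Pi_i(X_t)\,dt+e^{-\gamma\tau}V_i(X_\tau)]$. Equality holds if $\tau$ does not exceed the exit time from $\mathcal C_i$.

Let $f=V_k-V_j+c$, with $c$ constant. If $\tau$ does not exceed the exit time from $\mathcal C_j$, then
$$f(x)\ge E_x\Big[\int_0^\tau e^{-\gamma t}(\Pi_k-\Pi_j+\gamma c)(X_t)\,dt+e^{-\gamma\tau}f(X_\tau)\Big]. \tag{3.1}$$
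Equality holds if $\tau$ does not exceed the exit time from $\mathcal C_k$ either. The inequality between the one-sided derivatives gives smooth pasting:
$$f\ge0,\quad f(x)=0,\quad x\in\mathcal C_j\quad\Longrightarrow\quad f'(x)\text{ exists and equals }0. \tag{3.2}$$

## 4. THE REPLACEMENT OPTIONS

### 4.1. Increasing risk

Our first bound places no restriction on the costs.

**Proposition 4.1.** *If the risk increases, then $]0,\infty[$ can be partitioned into at most $2^n$ intervals on which the optimal action is constant. In particular,*
$$T\le 2^n-1.$$

For $n=1$ this is the usual single threshold. For $n=2$ it shows that the three thresholds of [4] cannot be exceeded. We show in Section 5 that the bound is attained for every $n$.

### 4.2. Decreasing risk and unordered processes

The process $1/X$ is again a geometric Brownian motion, with roots $-\beta_2$ and $-\beta_1$. The substitution $x\mapsto1/x$ preserves (2.1) and turns decreasing risk into increasing risk. Hence Proposition 4.1 also holds when the risk decreases, and so do the results of Section 5, with the demand axis reversed.

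The difference of two isoelastic profits with different elasticities, as used in [1], need not be monotone. This changes the bound by at most a constant factor.

**Proposition 4.2.** *Let $\Pi_i(x)=a_ix^{\theta_i}-b_i$, with $0\le\theta_i<\beta_2$ and $a_i,b_i\in\mathbb R$, listed in any order. Then $T<6\cdot2^n$ for all costs.*

## 5. THE EFFECT OF INSTALLATION FEES

In this section the risk increases, and the costs have the form
$$R_{ij}=\Lambda_j-\Lambda_i+K_j,\qquad K_j\ge0,\qquad \Lambda_0=K_0=K_n=0. \tag{5.1}$$
Here $\Lambda_j$ is capital that is fully reused in later replacements. The **fee** $K_j$ is lost once it is paid, and it can be avoided by skipping process $j$. Taking $K_n=0$ is no restriction, since a fee for the last process can be included in $\Lambda_n$. Costs are additive when all the fees vanish.

Consider the one-step problems without fees,
$$U_j(x)=\sup_\tau E_x\int_0^\tau e^{-\gamma t}\big(\Pi_{j-1}-\Pi_j+\gamma(\Lambda_j-\Lambda_{j-1})\big)(X_t)\,dt .$$
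We assume that their thresholds are ordered:
$$\{U_j>0\}=\,]0,\delta_j[,\qquad 0<\delta_1<\dots<\delta_n<\infty. \tag{5.2}$$

For linear profits, let $c_j$ be the point where the net profits $\Pi_{j-1}-\gamma\Lambda_{j-1}$ and $\Pi_j-\gamma\Lambda_j$ cross. If $c_j>0$, Corollary 4.1 of [1] gives $\delta_j=c_j(1-1/\beta_1)$. So (5.2) means that $0<c_1<\dots<c_n$, that is, each process has the best net profit on some range of demand. An example is $\Pi_j(x)=jx-j(j+1)/2$ with $\Lambda_j=0$, for which $c_j=j$.

The ranking of the fees enters through the numbers
$$d_j=\#\{0\le k<j:\ K_k<\min(K_{k+1},\dots,K_j)\},\qquad m_0=\min\{j\ge1:K_j=0\}.$$
Set
$$T^*(K)=\sum_{j=0}^{m_0-1}2^{d_j}.$$

**Proposition 5.1.** *If the risk increases and (5.1) and (5.2) hold, then $T\le T^*(K)$, for fees of any size.*

**Proposition 5.2.** *Suppose that the risk increases and that (5.2) holds. There are $\varepsilon>0$ and $\rho\in\,]0,1[$, not depending on the fees, with the following property. If the costs are given by (5.1), all fees are at most $\varepsilon$, and*
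$$K_i<K_j\ \Longrightarrow\ K_i\le\rho K_j,$$
*then $T=T^*(K)$.*

Every ranking, with ties and zeros allowed, can be realized by such fees. Therefore $T^*(K)$ is the exact maximum for each ranking. Table 1 lists some values.

**Table 1:** Largest number of thresholds for $n=4$. Fees are positive, except in the first row.

| Ranking of the fees | $T^*(K)$ |
|---|---|
| $K_1=K_2=K_3=0$ | 1 |
| $K_1\ge K_2\ge K_3$ | 7 |
| $K_2<K_1<K_3$ | 9 |
| $K_1<K_3<K_2$ | 11 |
| $K_1<K_2<K_3$ | 15 |

**Corollary 5.1.** *Under the assumptions of Proposition 5.2, including those on the fees:*

- **a)** *Without fees, $T=1$, and the threshold is $\delta_1$.*
- **b)** *If $K_1\ge\dots\ge K_{n-1}>0$, then $T=2n-1$.*
- **c)** *If $n-1$ distinct positive fees are assigned to the intermediate processes in uniformly random order, then the mean of $T$ is $n(n+1)/2$.*
- **d)** *If $0<K_1<\dots<K_{n-1}$, then $T=2^n-1$, and the replacement region consists of $2^{n-1}$ intervals. On the $r$-th interval from the left, the optimal action is $1+\nu(r)$, where $2^{\nu(r)}$ is the largest power of $2$ dividing $r$.*

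Part a) is the familiar decomposition of incremental investment into one-step problems (see [5] and Guo and Tomecek (2008) [6]). Part d) shows that Proposition 4.1 is sharp. It applies, for instance, to the fees $K_j=\eta\rho^{\,n-1-j}$, $0<j<n$, for every $\eta\in\,]0,\varepsilon]$.

The doubling has an economic explanation. A firm that hesitates between two processes prefers to wait. While it waits, it may pay a much smaller fee to install a modest interim process. It now has two points of hesitation, one at each end of the range where the interim process is chosen. The argument repeats at both points with the next cheaper process.

## 6. THE EFFECT OF THE EXIT OPTION

Exit is a last process with zero profit. When a firm scales down, exit is also the least risky process, so the previous results apply with the demand axis reversed.

**Corollary 6.1.** *Let $\mu<\gamma$ and $\Pi_j(x)=a_jx-b_j$, with $a_0>\dots>a_{n-1}>a_n=0$ and $b_n=0$. Suppose that the crossing points of consecutive net profits satisfy $c_1>\dots>c_n>0$. With the additive costs $R_{ij}=\Lambda_j-\Lambda_i$, the only threshold is $c_1(1-1/\beta_2)$. Every neighbourhood of these costs contains costs with exactly $2^n-1$ thresholds, and no costs give more.*

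For $n=2$, the additive case is the linear version of the problem in Section 6.2 of [1], in the regime where the firm uses the safer process before it leaves. If exit follows investments in riskier processes, as in Section 6.1 of [1], the list is not ordered by risk. For isoelastic profits, Proposition 4.2 then applies.

## 7. CONCLUSION

For irreversible replacement among $n$ alternatives ordered by risk, the best general bound on the number of thresholds is $2^n-1$. When the one-step thresholds are ordered, additive costs give one threshold, and the ranking of the installation fees determines exactly how many more can appear.

These results concern the structure of the exact optimal policy. In our examples, the gain from waiting in the additional intervals is small: it is at most $K_1$, by Lemma A.3. For unordered isoelastic profits we have found the order $2^n$ of the worst case, but not its constant.

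## A. APPENDIX – Proofs

Put $R_{00}=0$ and
$$W_j=V_j-R_{0j},\qquad H_k=\max_{j\ge k}W_j,\qquad O_k=\{W_k>H_{k+1}\},\qquad O_n=\,]0,\infty[.$$
Let $\ell_k(x)$ be the largest $j\ge k$ with $W_j(x)=H_k(x)$. For $k=0$ this is the optimal action, and $O_0=\mathcal C_0$. We have $\ell_k=k$ on $O_k$, and $\ell_k=\ell_{k+1}$ elsewhere.

If $V_j(x)=V_i(x)-R_{ji}$ for some $i>j$, then (2.2) gives $W_j(x)\le W_i(x)$. Hence
$$\{\ell_k=j\}\subset O_j\subset\mathcal C_j. \tag{A.1}$$

A **block** of $\ell_k$ is a maximal interval, possibly a point, on which $\ell_k$ is constant. This constant is its **label**. Let $M_k$ be the number of blocks, so that $M_n=1$ and $T\le M_0-1$.

A **gap** is a component of the complement of $O_k$. A **split** is a component of $O_k$ that lies between two points of $J\setminus O_k$, for some block $J$ of $\ell_{k+1}$. If $J$ has label $j$, then $W_k-W_j$ is positive on the split and vanishes at its ends. So a split contains a local maximum of $V_k-V_j$ that belongs to $\mathcal C_k\cap\mathcal C_j$.

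### A.1. Section 4

**Lemma A.1.** *Suppose that the risk increases. Let $k<j$, and let $w=V_k-V_j$ have a local maximum at $y\in\mathcal C_k\cap\mathcal C_j$. If $a$ is the left end of the component of $\mathcal C_j$ containing $y$, then $a>0$ and $w(a)<w(y)$.*

**Proof:** Since $w'(y)=0$ and $w''(y)\le0$, we have $\gamma w(y)\le(\Pi_k-\Pi_j)(y)$. Thus $\Pi_k-\Pi_j-\gamma w(y)>0$ on $]0,y[$. Apply (3.1) to $w-w(y)$, with the exit time from $]a,y[$. If $a=0$ or $w(a)\ge w(y)$, we obtain $w>w(y)$ on $]a,y[$, a contradiction. □

Fix $k<n$, and write $h_j=\Pi_k-\Pi_j+\gamma(R_{0j}-R_{0k})$. This is the integrand in (3.1) for $f=W_k-W_j$. Call a point $x$ with $\ell_{k+1}(x)=j$ **low** if $h_j(x)>0$, and **high** otherwise. Divide each block of $\ell_{k+1}$ into maximal intervals of low points and of high points. We call these its **parts**.

**Lemma A.2.** *Suppose that there are finitely many parts. Then, without any ordering of the risk:*

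- **a)** *No component of $O_k$ is contained in a high part.*
- **b)** *A low part meets at most one component of $O_k$.*
- **c)** *$O_k$ has finitely many components, and every gap contains a high point.*

*Consequently, a high part meets at most one gap, and every split contains a low point.*

**Proof:** a) Suppose that a component lies in a high part with label $j$. It is contained in $\mathcal C_k\cap\mathcal C_j$, and $W_k-W_j$ vanishes at its ends in $]0,\infty[$. Equality in (3.1) gives $W_k-W_j\le0$ on the component, which is absurd.

b) Let $x_1<x_2$ be points of $O_k$ in a low part with label $j$. Then (3.1), with the exit time from $]x_1,x_2[$, gives $W_k>W_j$ on $[x_1,x_2]$.

c) By a) and b), each part meets at most two components, so there are finitely many.

Let $\Gamma$ be a gap and $\omega(x)=x^{\beta_1}+x^{\beta_2}$. The function $(H_{k+1}-W_k)/\omega$ is nonnegative on $\Gamma$ and tends to zero at $0$ and $\infty$. It therefore attains a maximum $\lambda\ge0$ on $\Gamma$, at some point $x$.

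Let $j=\ell_{k+1}(x)$ and $f=W_k-W_j+\lambda\omega$. Then $f(x)=0$. Also $f\ge0$ near $x$, because all nearby points belong to $\Gamma$ or to $O_k$. Since $\mathcal L\omega=0$, (3.1) gives
$$0=f(x)\ge E_x\int_0^\tau e^{-\gamma t}h_j(X_t)\,dt$$
for the exit time $\tau$ from any sufficiently small interval around $x$. Hence $h_j(x)\le0$.

The two consequences follow from a). □

**Proof of Proposition 4.1:** Let $A_j=\{x:\ ]0,x]\subset\mathcal C_j\}$, which is empty or a component of $\mathcal C_j$. Say that a label $j\ge k$ is *rooted* in $\ell_k$ if some block of $\ell_k$ with label $j$ lies in $A_j$. Let $z_k$ be the number of labels in $\{k,\dots,n\}$ that are not rooted. Since $M_n+z_n=1$, it suffices to prove
$$M_k+z_k\le2(M_{k+1}+z_{k+1}). \tag{A.2}$$

Assume that $M_{k+1}$ is finite. Each $h_j$ is strictly decreasing. So a block of $\ell_{k+1}$ has at most one low part, followed by at most one high part. For each label, at most one block has both.

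Let $N_g$ be the number of gaps, $N_s$ the number of splits, and $N_e$ the number of blocks of $\ell_{k+1}$ contained in $O_k$. Let $e_0$ and $e_\infty$ be the indicators that $O_k$ contains a neighbourhood of $0$ and of $\infty$. Then $O_k$ has $N_g-1+e_0+e_\infty$ components. Removing $O_k$ from the old blocks leaves $M_{k+1}-N_e+N_s$ intervals. Therefore
$$M_k=M_{k+1}+(N_g+N_s+e_\infty)-N_e-(1-e_0). \tag{A.3}$$

Charge each gap to a block whose high part it meets, and each split to the block containing it. If $e_\infty=1$, charge one more unit to the last block. By Lemma A.2, a block receives at most one gap and at most one split.

If $e_\infty=1$, the last block receives no gap, since otherwise its high part would contain the unbounded component of $O_k$. If in this case it receives a split, then it cannot be entirely low, by Lemma A.2 b).

Thus every block has charge at most $2$. A block with charge $2$ contains a split and has both a low and a high part. In particular, there is at most one such block for each label.

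Let $J$ be a block with charge $2$ whose label $j$ is rooted, and let $J'\subset A_j$ be a block with the same label. By Lemma A.1, no block with label $j$ inside $A_j$ contains a split. So $J$ lies to the right of $A_j$, and $J'$ has no split. As $J$ has a low point and $h_j$ decreases, $J'$ is entirely low. It is not the last block, so its charge is $0$. Summing the charges gives
$$N_g+N_s+e_\infty\le M_{k+1}+z_{k+1}. \tag{A.4}$$

Finally, a rooted label stays rooted unless one of its blocks is contained in $O_k$, and the label $k$ is rooted if $e_0=1$. Hence $z_k\le z_{k+1}+N_e+(1-e_0)$. Adding this to (A.3) and using (A.4) proves (A.2). □

**Proof of Proposition 4.2:** The derivative of each $h_j$ changes sign at most once. So $\{h_j>0\}$ and its complement divide $]0,\infty[$ into at most three intervals, and there are at most $M_{k+1}+2(n-k)$ parts. By Lemma A.2, the number of parts bounds $N_g+N_s$. Identity (A.3) does not use the ordering of the risk, and it gives
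$$M_k\le2M_{k+1}+2(n-k)+1.$$
By induction, $M_0\le6\cdot2^n-2n-5$. □

### A.2. Section 5

Replacing $V_i$ by $V_i-\Lambda_i$ and $\Pi_i$ by $\Pi_i-\gamma\Lambda_i$, we may assume that all $\Lambda_i$ vanish. Then $W_j=V_j-K_j$ and $Q_k=H_{k+1}$. With $u_k=V_k-H_{k+1}\ge0$, we have
$$\mathcal C_k=\{u_k>0\},\qquad O_k=\{u_k>K_k\}.$$
Set $\delta_{n+1}=\infty$. Each $U_j$ is nonincreasing, because its integrand is decreasing and $X$ is proportional to its initial value.

**Lemma A.3.**

- **a)** *If $k<j$, then $V_k\le V_j$ on $[\delta_j,\infty[$.*
- **b)** *For $k<n$, $U_{k+1}\le u_k\le U_{k+1}+K_{k+1}$. In particular, $]0,\delta_{k+1}[\,\subset\mathcal C_k$.*
- **c)** *On $]0,\delta_{j+1}[$, the function $V_k-V_j$ is nondecreasing if $k\ge j$, and it is quasiconvex for every $k$.*

**Proof:** Since $H_j\le V_j$, the inequality for $V_j$ in Section 3 gives $V_{j-1}\le V_j+U_j$. This proves a) and the upper bound in b).

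We prove the lower bound in b) by backward induction on $k$. Let $x<\delta_{k+1}$, and let $\tau$ be the hitting time of $\delta_{k+1}$. For $j>k$ we know that $]0,\delta_{k+1}[\,\subset\mathcal C_j$. Applying (3.1) to $V_k-W_j\ge0$, we find
$$(V_k-W_j)(x)\ge E_x\int_0^\tau e^{-\gamma t}(\Pi_k-\Pi_j)(X_t)\,dt=\sum_{i=k+1}^{j}\Big(U_i(x)-E_x[e^{-\gamma\tau}]\,U_i(\delta_{k+1})\Big).$$
Every term is nonnegative, and the first equals $U_{k+1}(x)$. This proves b).

For $x\le\delta_{i+1}$ and $i<n$, equality in (3.1) gives
$$(V_i-V_{i+1})(x)=U_{i+1}(x)+(x/\delta_{i+1})^{\beta_2}(V_i-V_{i+1})(\delta_{i+1}).$$
By a), this is nonincreasing in $x$. Summing proves c) for $k\ge j$.

For $k<j$ we again use backward induction. The function $H_{k+1}-V_j$ is a maximum of quasiconvex functions, and so it is quasiconvex. Suppose that, on some compact subinterval, $V_k-V_j$ has a maximum at $y$ that exceeds its values at both ends. Since $V_k\ge H_{k+1}$, it follows that $y\in\mathcal C_k$. This contradicts Lemma A.1, because $]0,y]\subset\mathcal C_j$. □

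For $k<n$, let $m(k)=\min\{m>k:K_m\le K_k\}$, so that $m(0)=m_0$. Write $k\prec j$ if $k<j<m(k)$. This relation is transitive. The predecessors of $j$ form a chain with $d_j$ elements. When $d_j>0$, the greatest of them is the largest $k<j$ with $K_k<K_j$, which we call the **parent** of $j$.

**Proof of Proposition 5.1:** We first show that there are no splits. A split of a block with label $j$ would give a local maximum $y$ of $w=V_k-V_j$, and a point $a\in\,]0,y[$ as in Lemma A.1. Since $a\notin\mathcal C_j$, we have $a\ge\delta_{j+1}$ and $V_j(a)=H_{j+1}(a)\le V_k(a)$. By Lemma A.3 a), $w(y)\le0\le w(a)$, which contradicts Lemma A.1.

Let $N_j$ be the number of components of $O_j$. As there are no splits, each $\ell_k$ has at most $N_j$ blocks with label $j$.

Next, let $]a,b[$ be a component of $O_k$ with $a>0$. Put $j=\ell_{k+1}(a)$ and $m=m(k)$. We claim that $j<m$. On $[\delta_m,\infty[$ we have $W_k\le W_m$, so $b\le\delta_m$. If $j\ge m$, the monotonicity in Lemma A.3 c) gives
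$$(W_k-W_j)(\delta_m)\le(W_m-W_j)(\delta_m)\le(W_m-W_j)(a)\le0.$$
But $W_k-W_j$ vanishes at $a$ and is positive on $]a,b[$. This contradicts its quasiconvexity and proves the claim.

Two such left ends cannot lie in the same block, since there are no splits. So $O_k$ has at most $\sum_{j\succ k}N_j$ components with a positive left end. Consequently,
$$N_k\le1+\sum_{j\succ k}N_j,\qquad T\le1+2\sum_{j\succ0}N_j.$$
By induction, $N_k$ is at most the number of $\prec$-chains with least element $k$. Thus $\sum_{j\succ0}N_j$ is at most the number of nonempty chains in $\{j:j\succ0\}$. Exactly $2^{d_j-1}$ of these have greatest element $j$. Hence $T\le1+\sum_{j\succ0}2^{d_j}=T^*(K)$. □

We now prepare the lower bound. First, $\Pi_j(\delta_j)>\Pi_{j-1}(\delta_j)$. Otherwise $\mathcal LU_j>0$ on $]0,\delta_j[$, and Hopf's lemma would give $U_j'(\delta_j-)<0$, contrary to smooth pasting. We can therefore choose disjoint intervals $I_j=[\xi_j,\eta_j]$, with $0<\xi_j<\delta_j<\eta_j$, such that
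$$\Pi_0<\Pi_1<\dots<\Pi_j\quad\text{on } I_j.$$

From now on, lengths and derivatives refer to the coordinate $s$ defined by $ds/dx=x^{-2\mu/\sigma^2}$. In this coordinate $\mathcal Lv=\gamma v-Dv''$, where $D$ is positive and continuous. On $\mathcal C_k\cap\mathcal C_i$, the function $u=V_k-W_i$ satisfies
$$Du''=\Pi_i-\Pi_k+\gamma(u-K_i).$$
By compactness, there are constants $0<g\le G$ and $0<\varepsilon_0\le\min_jU_j(\xi_j)$, independent of the fees, with the following property. For $k<i\le j$ and $K_i\le\varepsilon_0$,
$$g\le(V_k-W_i)''\le G\quad\text{at all points of } I_j\cap\mathcal C_k\cap\mathcal C_i\text{ where }V_k-W_i\le\varepsilon_0. \tag{A.5}$$

Let $\lambda_j$ be the length of $[\delta_j,\eta_j]$. Take $\rho=g^2/(64G^2)$, and choose $\varepsilon>0$ with
$$\varepsilon\le\frac{g\varepsilon_0}{16G},\qquad \varepsilon<\min_j\frac{g\lambda_j^2}{8},\qquad \varepsilon<U_{j+1}(\eta_j)\ \text{ for } 1\le j<n.$$
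Assume that all fees are at most $\varepsilon$. Comparing the values of a function at the ends and the midpoint of an interval shows that
$$v\ge0\ \text{ and }\ v''\ge g\ \text{ on a closed interval of length }\lambda\quad\Longrightarrow\quad\max v\ge g\lambda^2/8. \tag{A.6}$$

For $k<i\le j$, a **$(k,i)$-ramp** in $I_j$ is a half-open subinterval of $I_j$ with these properties:

- $\ell_{k+1}=i$ throughout the interval;
- $u_k=0$ at the included end, called the **foot**;
- $0<u_k\le\varepsilon_0$ at all its other points.

The foot may be either end. The **height** of the ramp is the value of $u_k$ at the excluded end.

On a ramp, $u_k=V_k-W_i$. By (A.1) and (3.2), this function has zero derivative at the foot. Let $t$ be the distance from the foot. Integrating (A.5) shows that $u_k$ is strictly increasing in $t$, and that
$$gt^2/2\le u_k\le Gt^2/2,\qquad 2gu_k\le(u_k')^2\le2Gu_k. \tag{A.7}$$

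**Lemma A.4.** *Let $k$ be the parent of $l$. An $(l,i)$-ramp in $I_j$ of height at least $16(G/g)K_l$ contains a $(k,i)$-ramp and a $(k,l)$-ramp that are disjoint and have height at least $gK_l/(4G)$. They share their excluded end, and the $(k,i)$-ramp is the one nearer to the original foot.*

**Proof:** Since $l<j$, the interval $I_j$ lies to the right of $\delta_l$. There $V_{k'}\le V_l$ for all $k'<l$. Also $K_{k'}\ge K_l$ for $k<k'<l$. Hence, on $I_j$,
$$\ell_{k+1}=\ell_l,\qquad u_k=V_k-H_l\le V_l-H_l=\min(u_l,K_l). \tag{A.8}$$

Describe points of the given ramp by their distance $t$ from its foot, and put $r=\sqrt{2K_l/g}$. By (A.7), the ramp has length at least $4r$, and $u_l(z)=K_l$ at a unique point $z\in\,]0,r]$. On the ramp, $\ell_{k+1}=i$ for $t\le z$, and $\ell_{k+1}=l$ for $t>z$.

By (A.8), $u_k(0)=0$. The function $u_k$ also has a zero in $[z,z+5r/2]$. Otherwise (A.5) and (A.6) would give $\max u_k\ge25K_l/16$, contrary to (A.8).

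On the other hand, $u_k(z)>0$. If not, $V_k$ would touch both $W_i$ and $W_l$ at $z\in\mathcal C_i\cap\mathcal C_l$. Then (3.2) would give $u_l'(z)=W_l'(z)-W_i'(z)=0$, contrary to (A.7).

Let $]p_1,p_2[$ be the component of $\mathcal C_k$ containing $z$. We have shown that $0\le p_1<z<p_2<4r$. So $[p_1,z[$ is a $(k,i)$-ramp and $]z,p_2]$ is a $(k,l)$-ramp, both of height $u_k(z)$. Applying (A.7) to the three ramps gives
$$\sqrt{2gK_l}\le u_l'(z)=(V_k-W_i)'(z)-(V_k-W_l)'(z)\le2\sqrt{2Gu_k(z)}.$$
Thus $u_k(z)\ge gK_l/(4G)$. □

**Proof of Proposition 5.2:** We first find a $(j-1,j)$-ramp of height $\varepsilon_0$ in each $I_j$. We have $\ell_j=j$ on $I_j$. This is clear for $j=n$, and for $j<n$ it follows from $u_j\ge U_{j+1}(\eta_j)>K_j$.

By Lemma A.3 b), $u_{j-1}(\xi_j)\ge\varepsilon_0$, while $u_{j-1}\le\varepsilon$ on $[\delta_j,\eta_j]$. By (A.5), (A.6) and the choice of $\varepsilon$, the function $u_{j-1}$ has a zero in the latter interval. Let $p$ be its first zero in $I_j$, and let $q$ be the last point before $p$ at which it equals $\varepsilon_0$. Then $]q,p]$ is the required ramp.

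Now let $j\le m_0$. Passing repeatedly from $j-1$ to its parent leads to $0$ in exactly $d_{j-1}$ steps. At each step, apply Lemma A.4 to all the ramps produced by the preceding step. The height condition holds at the first step because $\varepsilon\le g\varepsilon_0/(16G)$. It holds at later steps because, if $k$ is the parent of $l$, then $K_k\le\rho K_l$, and so
$$\frac{gK_l}{4G}\ge\frac{16G}{g}K_k.$$

We end with $2^{d_{j-1}}$ pairwise disjoint ramps in $I_j$ whose first index is $0$. Their feet are distinct boundary points of $\mathcal C_0$. Summing over $j=1,\dots,m_0$ gives $T\ge T^*(K)$. Proposition 5.1 gives the opposite inequality. □

**Proof of Corollary 5.1:** In a), Lemma A.3 b) gives $u_0=U_1$. In b), $d_0=0$ and $d_j=1$ for $0<j<n$.

In c), $d_j$ is the number of record minima of $K_j,K_{j-1},\dots,K_1$. For a uniformly random order, the record indicators are independent, with means $1,1/2,\dots,1/j$. So the mean of $2^{d_j}$ is $\prod_{i=1}^j(1+1/i)=j+1$, and we sum over $0\le j<n$.

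In d), $d_j=j$, so $T=2^n-1$. By Proposition 4.1, the thresholds account for all the junctions between blocks of $\ell_0$. Hence the $2^n$ blocks alternate between waiting and replacement.

To find their labels, consider all the constructed ramps with first index $l$, from left to right. Call a ramp *descending* if its foot is its right end, and *ascending* otherwise. In passing from $l$ to $l-1$, each ramp is replaced by an ascending ramp followed by a descending one. A new descending ramp with label $l$ is also added on the left, in $I_l$. By induction, the two kinds alternate, beginning and ending with a descending ramp.

By Lemma A.4, a descending ramp passes its label to its descending successor, while the descending successor of an ascending ramp has label $l$. So the list of labels of the descending ramps changes by inserting $l$ before each entry. Starting from the list $(n)$ and taking $l=n-1,\dots,1$, we obtain the list $1+\nu(r)$, $1\le r\le2^{n-1}$. The feet of the final descending ramps are the left ends of the replacement intervals. □

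### A.3. Section 6

**Proof of Corollary 6.1:** By Corollary 4.2 of [1], the one-step thresholds are $c_j(1-1/\beta_2)$, and they decrease strictly with $j$. After the substitution $x\mapsto1/x$, the risk increases and (5.2) holds. The three statements now follow from Corollary 5.1 a), Corollary 5.1 d) and Proposition 4.1. □
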